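\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GER}{\mathbb{G}_{\mathrm{ER}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{Shattering and Hardness of Sampling in Max-XORSAT\\ from Two-Point Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

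\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhou, Shutty, Sellke and Jordan on
Ising $k$-spin glasses over random hypergraphs of average degree $D\ge k$. For large $k$ and
$(1+\eps)\sqrt{2\ln k/D}\le\beta\le\sqrt{k/(2D)}$, it says that the Gibbs measure shatters,
stable samplers fail, and Glauber dynamics mixes exponentially slowly. We obtain the clusters
by discarding every configuration that is matched or outweighed by another at an intermediate
distance. One exact square-root moment bounds the discarded mass, and one explicit test function
gives disorder chaos. No planted model, contiguity argument or free energy concentration is
needed, and the proof reaches $\beta=\sqrt{(1-\eps)k\ln2/D}$. The estimate that controls the
partition function also shows that Decoded Quantum Interferometry samples whenever
$D\tanh\beta<(1-\eps)k$, so its separation from stable algorithms follows from first principles.
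\end{abstract}

\section{Introduction}

When a spin glass with many-body interactions is cooled, its Gibbs measure is expected to break
into exponentially many distant clusters well before replica symmetry breaks. This is called
shattering, and it obstructs sampling in two ways. Local Markov chains stay trapped in one
cluster. Moreover, a small change of the instance moves mass between clusters, which an algorithm
that depends stably on its input cannot reproduce. The second mechanism, transport disorder chaos,
was developed by El Alaoui, Montanari and Sellke~\cite{AMS22,AMS25}. For the dense Ising $k$-spin
model, shattering was proved by Gamarnik, Jagannath and K{\i}z{\i}lda\u{g}~\cite{GJK25}, and was
extended to the predicted large-$k$ threshold by El Alaoui~\cite{Ala26} through a soft overlap gap
property (OGP).

Zhou, Shutty, Sellke and Jordan~\cite{ZSSJ26} recently established shattering and both
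obstructions for the sparse model, random Max-$k$-XORSAT. They also showed that Decoded Quantum
Interferometry (DQI)~\cite{JSW25} and a version of Prange's algorithm sample inside the shattered
phase. Later papers have determined the reach of other quantum decoders~\cite{JNZ26,ACF26}, but we
know of no other proof of the hardness theorem. The proof in~\cite{ZSSJ26} has several layers.
A second moment bound, the Paley--Zygmund inequality and McDiarmid's inequality identify the free
energy and show that overlaps concentrate. A soft OGP is proved in a planted model by Bennett's
inequality, and is transferred by contiguity at exponential scale. Disorder chaos is then derived
from anticoncentration of ratios of cluster weights, using majority-vote representatives and a
decorrelation result of Talagrand.

In this work we replace these layers by direct computations with the Gibbs weights $w(z)$, scaled
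so that their sum has mean one. The sum tends to one, so $w$ can stand in for the Gibbs measure,
and $w$ is a product of independent factors. Two observations then finish the proof.

First, a gap in the pairwise distances can be created by deletion. Whenever $z$ and $z'$ lie at an
unwanted distance, discard the lighter one. This costs at most
$\min\{w(z),w(z')\}\le\sqrt{w(z)w(z')}$, and the mean of the right side is an explicit product.
Summing it over the unwanted pairs gives the threshold $\sqrt{2\ln k/D}$ directly. We never need
the typical energy of a sample.

Second, a new clause is its own witness of disorder chaos. Evaluate it at a fixed representative
of the cluster containing $z$. The resulting function of $z$ is Lipschitz on the clusters, because
they are far apart. Its mean is zero before the clause is inserted and nearly $\tanh\beta$
afterwards.

The ingredients have precedents. The square-root estimate is the Bhattacharyya bound of coding
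theory, and the deletion is a form of expurgation (see~\cite{Gal65}). Our surviving set is a variant
of the regular set of~\cite{Ala26}, with a comparison between two configurations in place of a fixed
energy level, and we pass from a distance gap to clusters as in~\cite{ART06,Ala26}.
Lemma~\ref{lem:moment} is a crude form of Calkin's estimate for sparse binary matrices~\cite{Cal97}.
Our contribution is the short route through these ideas, together with the test function.
Everything needed for the hardness theorem is proved below.

\section{Main Results}
\label{sec:results}

Write $\Sigma_N=\{+1,-1\}^N$, let $d_H$ be Hamming distance, and set $\chi_E(z)=\prod_{j\in E}z_j$.
All parameters other than $N$ are fixed as $N\to\infty$. We use the model and the notion of
stability of~\cite{ZSSJ26}.

\begin{definition}[The ensemble $\GER(N,k,D)$]
Let $M=\lfloor ND/k\rfloor$. Choose uniform $k$-subsets $E_1,\dots,E_M$ of $[N]$ and uniform signs
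$J_1,\dots,J_M$, all independently. The clauses, Hamiltonian and Gibbs measure are
\[
f_i=J_i\chi_{E_i},\qquad H=-\sum_{i=1}^Mf_i,\qquad \mu_{\beta,H}(z)\propto e^{-\beta H(z)}.
\]
The matrix $B\in\FF_2^{M\times N}$ has the indicator of $E_i$ as its $i$th row. We write $H'$ for
the Hamiltonian obtained by replacing $f_M$ with an independent copy $f'$.
\end{definition}

\begin{definition}[Stable algorithms]
The normalized Wasserstein distance $W_1(\mu,\nu)$ is the minimum of $\frac2N\EE\,d_H(X,Y)$ over
couplings of $X\sim\mu$ and $Y\sim\nu$. An algorithm $\cA$ assigns to each $H$ a distribution
$\cA(H)$ on $\Sigma_N$. It is \emph{$\iota$-stable} if $\EE\,W_1(\cA(H),\cA(H'))\le\iota$.
\end{definition}

Glauber dynamics resamples one uniformly chosen spin per step from its conditional law. Its mixing
time is the first time at which it is within total variation distance $1/4$ of $\mu_{\beta,H}$ from
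every starting point. Our main theorem is the following.

\begin{theorem}[Shattering and hardness of sampling]
\label{thm:main}
For every $\eps\in(0,1/4]$ there is $k_0(\eps)$ with the following property. Let $k\ge k_0(\eps)$,
$D\ge k$, $r=\eps/(2k)$, and
\begin{equation}
\label{eq:range}
(1+\eps)\sqrt{\frac{2\ln k}{D}}\le\beta\le\sqrt{\frac{(1-\eps)k\ln2}{D}} .
\end{equation}
Then for $H\sim\GER(N,k,D)$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item With high probability there are clusters $\cC_1,\dots,\cC_K\subseteq\Sigma_N$, of Hamming
diameter at most $rN$ and at mutual distance more than $2rN$, such that
\[
\max_i\mu_{\beta,H}(\cC_i)\le e^{-rN}\qquad\text{and}\qquad
\mu_{\beta,H}\Big(\bigcup_i\cC_i\Big)\ge1-e^{-rN}.
\]
\item Every sequence of $\iota$-stable algorithms $\cA_N$ satisfies
\[
\liminf_{N\to\infty}\EE\,W_1(\mu_{\beta,H},\cA_N(H))\ge\tfrac12(r\tanh\beta-\iota).
\]
\item With high probability Glauber dynamics has mixing time at least $e^{rN}/4$.
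\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:hardness} and~\ref{sec:shattering}.

\begin{remark}[Comparison with the original statement]
Theorem~\ref{thm:main} contains \cite[Theorem~2.6]{ZSSJ26}. Since $\frac34\ln2>\frac12$, the upper
endpoint in~\eqref{eq:range} exceeds the original $\sqrt{k/(2D)}$. Values $\eps>1/4$ are covered by
the case $\eps=1/4$. The original clusters are only required to have diameter at most $2rN$ and
separation at least $(2r)^3N$. Part~(b) rules out all $\iota\le\iota_*:=\frac12r\tanh\beta$.
\end{remark}

To complete the separation between DQI and stable algorithms, we also prove the two algorithmic
results \cite[Theorems~2.4 and~2.7]{ZSSJ26}. Neither is used for Theorem~\ref{thm:main}.

\begin{definition}[Quantum decoding]
Let $\gamma=\frac12(1-\sech\beta)$ and $C^\perp=\ker B^T\subseteq\FF_2^M$. For a bit $b$ put
$\ket{\psi_b}=\sqrt{1-\gamma}\ket b+\sqrt\gamma\ket{1-b}$, and for $d\in\FF_2^M$ put
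$\ket{\psi_d}=\bigotimes_i\ket{\psi_{d_i}}$. A \emph{decoder} is a quantum circuit, depending on $B$
and $\gamma$, that guesses $d$ from $\ket{\psi_d}$. Its failure probability is averaged over uniform
$d\in C^\perp$.
\end{definition}

\begin{theorem}[Sampling from decoding]
\label{thm:reduction}
Fix any $B\in\FF_2^{M\times N}$, any $\beta\in[0,\infty]$, and an efficient decoder with failure
probability at most $\delta<1$. After an expected number of efficient rounds at most $1/(1-\delta)$,
DQI outputs a sample whose law $\nu$ satisfies $\EE_J\,\dTV(\nu,\mu_{\beta,H})\le\sqrt\delta$. In
particular, the error is at most $\eta$ with probability at least $1-\sqrt\delta/\eta$ over $J$.
\end{theorem}

Here $\mu_{\infty,H}$ is uniform on the ground states. For the next statement, define
\[
K_*(k)=\sup\Big\{c>0:\ e^{-cx^{k-1}}+cx^{k-1}-\tfrac{c(k-1)}kx^k\le1\text{ for all }x\in[0,1]\Big\}.
\]

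\begin{theorem}[Sampling by DQI+USD]
\label{thm:usd}
Let $H\sim\GER(N,k,D)$, and suppose that either
\begin{enumerate}[label=\textup{(\roman*)}]
\item $D\tanh\beta<(1-\eps)k$, where $\eps\in(0,1)$ and $k$ is sufficiently large given $\eps$; or
\item $D\tanh\beta<K_*(k)$ and $k\ge3$.
\end{enumerate}
Then the unambiguous state discrimination (USD) decoder has expected failure probability $o(1)$,
and DQI samples $\mu_{\beta,H}$ in polynomial time with expected total variation error $o(1)$.
\end{theorem}

Both are proved in Section~\ref{sec:dqi}. Case~(i) is self-contained and already gives the
separation: if $D=\alpha k$ with $\alpha>1$ fixed, then it applies together with
Theorem~\ref{thm:main} to every fixed $0<\beta<\min\{\tanh^{-1}(1/\alpha),\sqrt{(\ln2)/\alpha}\}$
once $k$ is large. For the finite-$k$ constant in case~(ii) we quote the $k$-XORSAT rank threshold,
as~\cite{ZSSJ26} does, and we claim no simplification of that step.

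\section{Stable Algorithms, Glauber Dynamics, and Hardness of Sampling}
\label{sec:hardness}

We first deduce parts~(b) and~(c) of Theorem~\ref{thm:main} from part~(a) and the next result.
Both deductions are standard~\cite{AMS22,AMS25,ZSSJ26}. Write $\mu=\mu_{\beta,H}$ and
$\mu'=\mu_{\beta,H'}$.

\begin{theorem}[Disorder chaos]
\label{thm:chaos}
Under the hypotheses of Theorem~\ref{thm:main},
$\liminf_{N\to\infty}\EE\,W_1(\mu,\mu')\ge r\tanh\beta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply the triangle inequality along $\mu,\cA_N(H),\cA_N(H'),\mu'$. Since $H$ and $H'$ have the same
law, $\EE\,W_1(\mu,\mu')\le2\,\EE\,W_1(\mu,\cA_N(H))+\iota$. Now use Theorem~\ref{thm:chaos}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take clusters as in~(a), start the chain from $\mu$, and let $n+1\le e^{rN}/2$. By a union bound,
with probability at least $1/2$ the states at times $0,\dots,n$ all lie in $\bigcup_i\cC_i$. They
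then lie in one cluster, since a step changes at most one spin. So from some starting point the
chain is in a specified cluster at time $n$ with probability at least $1/2$. That cluster has mass
at most $e^{-rN}<1/4$, so the chain has not mixed at time $n$.
\end{proof}

\section{Shattering and Disorder Chaos from Two-Point Moments}
\label{sec:shattering}

It remains to prove Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:chaos}. Throughout this section
$k$ is large in terms of $\eps$ alone, and then $N$ is large.

\subsection{The Weights and Their Moments}

Let $\theta=\tanh\beta$. Since $e^{\beta f}=(1+\theta f)\cosh\beta$ for $f=\pm1$, we have $\mu=w/Z$,
where
\[
w(z)=2^{-N}\prod_{i=1}^M\big(1+\theta f_i(z)\big),\qquad Z=\sum_zw(z),\qquad\EE Z=1 .
\]
We treat $w$ as a measure, writing $w(S)$ for the mass of a set and $w(g)$ for the integral of a
function. Let $\rho(x)=\EE_E\,\chi_E(x)$ for a uniform $k$-subset $E$, and let $zz'$ be the
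coordinatewise product.

For a random clause $f=J\chi_E$, the value $f(z)$ is a uniform sign independent of
$f(z)f(z')=\chi_E(zz')$. The product $(1+\theta f(z))(1+\theta f(z'))$ therefore has mean
$1+\theta^2\rho(zz')$. Its square root is $1+\theta f(z)$ if $\chi_E(zz')=1$, and is
$\sqrt{1-\theta^2}=\sech\beta$ otherwise. By independence of the clauses,
\begin{align}
\EE\,w(z)w(z')&=4^{-N}\big(1+\theta^2\rho(zz')\big)^M,\label{eq:second}\\
\EE\sqrt{w(z)w(z')}&=2^{-N}\Big(1-\frac{1-\rho(zz')}2\,(1-\sech\beta)\Big)^M.\label{eq:half}
\end{align}
If $d_H(z,z')=tN$, then
\begin{equation}
\label{eq:rho}
kt(1-kt)\le\frac{1-\rho(zz')}2\le kt .
\end{equation}
Indeed, the middle term is the probability that the number $X$ of disagreements inside $E$ is odd.
We have $X-X(X-1)\le\one\{X\text{ odd}\}\le X$, while $\EE X=kt$ and $\EE X(X-1)\le k^2t^2$.

\begin{lemma}
\label{lem:moment}
Fix $a\in(0,1)$ and let $k$ be sufficiently large given $a$. For uniform $x\in\Sigma_N$, we have
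$\EE(1+|\rho(x)|)^{aN}\to1$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Put $Y=(1+|\rho(x)|)^N$ and $R=\frac1N\sum_jx_j$, and fix $b\in(a,1)$. Sampling $k$ indices with
replacement gives a repeat with probability at most $k^2/(2N)$, so $|\rho(x)-R^k|\le k^2/N$. Thus
$Y\le e^{k^2}(1+|R|^k)^N$. By the entropy bound on binomial coefficients, each of the $N+1$ values
$s$ of $R$ has probability at most $e^{-NI(s)}$, where
\[
I(s)=\tfrac{1+s}2\ln(1+s)+\tfrac{1-s}2\ln(1-s)\ge s^2/2 .
\]
As $I(\pm1)=\ln2$, there is $s_0<1$ such that $I(s)\ge b\ln2$ for $|s|\ge s_0$. For $|s|\le s_0$ and
large $k$ we have $|s|^k\le s^2/2$. In both cases $b\ln(1+|s|^k)\le I(s)$, and so
$\EE Y^b\le e^{k^2}(N+1)$.

The characters $\chi_E$ are orthonormal, so $\EE\rho(x)^2=1/\binom Nk$. Hence the event
$A=\{|\rho(x)|>N^{-2}\}$ has probability $O(N^{4-k})$. Outside $A$ we have $1\le Y\le e^{1/N}$.
H\"older's inequality gives
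\[
1\le\EE Y^a\le e^{1/N}+(\EE Y^b)^{a/b}\,\PP(A)^{1-a/b},
\]
and the last term vanishes once $(k-4)(1-a/b)>1$.
\end{proof}

\begin{corollary}
\label{cor:Z}
Under the upper bound in~\eqref{eq:range},
\[
\EE\|w-\mu\|_1=\EE|Z-1|=o(1)\qquad\text{and}\qquad\EE\sum_zw(z)^2\le2^{-\eps N}.
\]
\end{corollary}

\begin{proof}
We have $\theta^2M\le(1-\eps)N\ln2$, and $2^u\le1+u$ on $[0,1]$. Therefore
\[
(1+\theta^2\rho)^M\le2^{(1-\eps)N|\rho|}\le(1+|\rho|)^{(1-\eps)N}.
\]
Summing~\eqref{eq:second} over all pairs gives $\EE Z^2\le1+o(1)$ by Lemma~\ref{lem:moment}, so
$\EE(Z-1)^2=o(1)$. Summing it over $z=z'$ gives the second claim.
\end{proof}

\subsection{Shattering by Deletion (Proof of Theorem~\ref{thm:main}(a))}
\label{sec:deletion}

Call $z$ and $z'$ \emph{rivals} if $rN<d_H(z,z')\le2rN$, and define
\[
S=\{z\in\Sigma_N:\ w(z)>w(z')\text{ for every rival }z'\text{ of }z\}.
\]
No two points of $S$ are rivals. By the triangle inequality, $d_H(z,z')\le rN$ is therefore an
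equivalence relation on $S$. Its classes are our clusters $\cC_i$. They have diameter at most $rN$
and mutual distance more than $2rN$ for every instance, so only their masses need to be estimated.

\begin{lemma}
\label{lem:deleted}
Under the lower bound in~\eqref{eq:range}, $\EE\,w(S^c)\le e^{-2rN}$.
\end{lemma}

\begin{proof}
Each $z\notin S$ has a rival $z'$ with $w(z)\le\sqrt{w(z)w(z')}$. Sum~\eqref{eq:half} over all ordered
pairs of rivals. There are at most $2^N(e/t)^{tN}$ pairs at distance $tN$. Using~\eqref{eq:rho},
$kt\le\eps$ and $M\ge ND/k-1$, we get
\begin{equation}
\label{eq:deleted}
\EE\,w(S^c)\le\sum_{\substack{r<t\le2r\\ tN\in\mathbb Z}}
\exp\Big(1+tN\Big[\ln\frac et-(1-\eps)D(1-\sech\beta)\Big]\Big).
\end{equation}
Let $L=(1+\eps)^2\ln k$, so that $\cosh\beta\ge1+\beta^2/2\ge1+L/D$. Since $D\ge k$ and $k$ is large,
\[
D(1-\sech\beta)\ge\frac L{1+L/k}\ge(1+2\eps)\ln k .
\]
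Also $(1-\eps)(1+2\eps)\ge1+\eps/2$ and $e/t\le2ek/\eps$. The bracket in~\eqref{eq:deleted} is thus at
most $\ln(2e/\eps)-\frac\eps2\ln k$, which is below $-3$ for large $k$. The sum is at most
$Ne^{1-3rN}\le e^{-2rN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Each cluster lies in a Hamming ball of radius $rN$, so it has at most $(e/r)^{rN}$ points. By
Cauchy--Schwarz and Corollary~\ref{cor:Z},
\[
\EE\max_iw(\cC_i)^2\le(e/r)^{rN}2^{-\eps N}\le e^{-4rN},
\]
where the last step holds because $r\to0$ as $k\to\infty$. Hence $\max_iw(\cC_i)$ and $w(S^c)$ both
have mean at most $e^{-2rN}$. By Markov's inequality, both are at most $e^{-rN}/2$ with high
probability. By Corollary~\ref{cor:Z}, $Z\ge1/2$ with high probability, and then $\mu\le2w$.
\end{proof}

\subsection{A Test Function for Disorder Chaos (Proof of Theorem~\ref{thm:chaos})}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
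Keep the set $S$ and the clusters built from $H$. For $z\in S$, let $\pi(z)$ be the
lexicographically first point in the cluster of $z$. With $f'$ the new clause of $H'$, define
\[
g(z)=f'(\pi(z))\quad\text{for }z\in S,\qquad g(z)=0\quad\text{for }z\notin S.
\]
This function is bounded by $1$ and constant on clusters, which are more than $2rN$ apart. Hence
\[
g(z')-g(z)\le\frac{d_H(z,z')}{rN}+\one\{z\notin S\}+\one\{z'\notin S\}
\qquad\text{for all }z,z'.
\]
Integrate against an optimal coupling of $\mu$ and $\mu'$, and take expectations. By
Corollary~\ref{cor:Z}, we may replace $\mu,\mu'$ by the weights $w,w'$ of $H,H'$ in integrals of
bounded functions at cost $o(1)$. This gives
\begin{equation}
\label{eq:dual}
\frac{\EE\,W_1(\mu,\mu')}{2r}\ge\EE\,w'(g)-\EE\,w(g)-\EE\,w(S^c)-\EE\,w'(S^c)-o(1).
\end{equation}

Let $w_0=2^{-N}\prod_{i<M}(1+\theta f_i)$, so that $w'=w_0\cdot(1+\theta f')$. The clause $f'$ is
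independent of $w,w_0,S$ and $\pi$. Averaging over $f'$ alone, we find $\EE_{f'}w(g)=0$ and
$\EE_{f'}w'(S^c)=w_0(S^c)$. By~\eqref{eq:rho} and $2kr=\eps$, we also find
\[
\EE_{f'}\,w'(g)=\theta\sum_{z\in S}w_0(z)\,\rho\big(z\pi(z)\big)\ge\theta(1-\eps)\,w_0(S).
\]
Finally $w_0\le w/(1-\theta)$, so $\EE\,w_0(S^c)=o(1)$ by Lemma~\ref{lem:deleted}. Since
$\EE\,w_0(\Sigma_N)=1$, it follows that $\EE\,w_0(S)=1-o(1)$. The right side of~\eqref{eq:dual} is
therefore at least $\theta(1-\eps)-o(1)$, and $2r\theta(1-\eps)\ge r\theta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Sampling in the Shattered Phase by DQI}
\label{sec:dqi}

Below we use $\theta=\tanh\beta=2\sqrt{\gamma(1-\gamma)}$, which is also the inner product of the
one-qubit states $\ket{\psi_0}$ and $\ket{\psi_1}$.

\subsection{From Decoding to Sampling (Proof of Theorem~\ref{thm:reduction})}

The circuit is Regev's reduction~\cite{Reg09}. Averaging the decoding error over the signs is an idea
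from~\cite{CT25,SMR26}. The resulting bound is quoted in~\cite{ZSSJ26}, and we include its short proof.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Write $J_i=(-1)^{v_i}$. After deferring measurements, the decoder is a projective measurement
$(\Pi_a)_{a\in\FF_2^M}$ on the data qubits and some work qubits. The latter start at zero and are
omitted from the notation. Running the decoder, adding its guess to another register and running it
backwards implements $\ket d\ket\psi\mapsto\sum_a\ket{d+a}\Pi_a\ket\psi$. One round applies this map to
$|C^\perp|^{-1/2}\sum_{d\in C^\perp}(-1)^{v\cdot d}\ket d\ket{\psi_d}$, measures the first register,
and accepts on outcome $0$. The unnormalized accepted state and its ideal counterpart are
\[
\ket{\xi_v}=\frac1{\sqrt{|C^\perp|}}\sum_{d\in C^\perp}(-1)^{v\cdot d}\,\Pi_d\ket{\psi_d},\qquad
\ket{\phi_v}=\frac1{\sqrt{|C^\perp|}}\sum_{d\in C^\perp}(-1)^{v\cdot d}\ket{\psi_d}.
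\]
The $\Pi_d$ are mutually orthogonal, so for every $v$ the acceptance probability $\|\xi_v\|^2$ equals
the decoder's success probability $p\ge1-\delta$. On acceptance, measure the data qubits in the
Hadamard basis to get $y$. Output $(-1)^x$ for a uniform solution $x$ of $Bx=y+v$, or anything if
there is no solution.

In the Hadamard basis, $\ket{\psi_d}$ has amplitudes $(-1)^{d\cdot y}\sqrt{P(y)}$, where
$P(y)=2^{-M}\prod_i(1+\theta(-1)^{y_i})$. So $\ket{\phi_v}$ has amplitudes proportional to
$\sqrt{P(y)}\,\one\{y+v\in\operatorname{im}B\}$. Since $P(Bx+v)\propto w((-1)^x)$, the last step
applied to the normalized $\ket{\phi_v}$ would sample $\mu$ exactly.

Let $F_v=|\langle\phi_v|\xi_v\rangle|/(\|\phi_v\|\sqrt p)$, with $F_v=0$ if $\phi_v=0$. The error is at
most the trace distance $\sqrt{1-F_v^2}$. Averaging over $v$ removes all cross terms, so
$\EE_v\|\phi_v\|^2=1$ and $\EE_v\langle\phi_v|\xi_v\rangle=p$. By Cauchy--Schwarz,
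\[
p\le\sqrt p\;\EE_v\big[\|\phi_v\|F_v\big]\le\sqrt{p\,\EE_vF_v^2}.
\]
Thus $\EE_vF_v^2\ge p$, and Jensen's inequality gives $\EE_v\sqrt{1-F_v^2}\le\sqrt\delta$. The last
claim is Markov's inequality.
\end{proof}

\subsection{The USD Decoder (Proof of Theorem~\ref{thm:usd})}

For case~(ii) only, we use the following result, which goes back to~\cite{DM02,PS16}.

\begin{theorem}[{\cite[Theorem~2]{CKKR24}}]
\label{thm:rank}
If $k\ge3$ and $0<a<K_*(k)/k$, then $\lfloor aN\rfloor$ independent uniform vectors of weight $k$ in
$\FF_2^N$ are linearly independent with high probability.
\end{theorem}

\begin{lemma}
\label{lem:rank}
Let $T\subseteq[M]$ contain each index with probability $\theta$, independently of each other and of
$H$. In either case of Theorem~\ref{thm:usd}, the rows of $B$ indexed by $T$ are linearly independent
with high probability.
\end{lemma}

\begin{proof}
Take $a=1-\eps$ in case~(i), and $a\in(\theta D/k,K_*(k)/k)$ in case~(ii). With high probability
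$|T|\le m:=\lfloor aN\rfloor$, so it suffices to treat $m$ independent rows. Case~(ii) is now
Theorem~\ref{thm:rank}. In case~(i), the number of subsets of the rows that sum to zero is
$\EE_x\prod_{i\le m}(1+\chi_{E_i}(x))$. Its mean is $\EE_x(1+\rho(x))^m\le1+o(1)$ by
Lemma~\ref{lem:moment}. The empty subset contributes $1$, so with high probability there is no other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:usd}]
The decoder of Chailloux and Tillich~\cite{CT23} measures each qubit with the POVM
$(Q_0,Q_1,I-Q_0-Q_1)$, where $Q_b=(I-\ket{\psi_{1-b}}\!\bra{\psi_{1-b}})/(1+\theta)$. This returns the
correct bit with probability $1-\theta$, and otherwise reports an erasure. Gaussian elimination
recovers the erased bits from $B^Td=0$ whenever the corresponding rows of $B$ are independent. By
Lemma~\ref{lem:rank}, the failure probability $\delta(B)$ has mean $o(1)$. Run one round of DQI, with
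arbitrary output on rejection. By the proof of Theorem~\ref{thm:reduction}, the expected error is at
most $\EE[\delta(B)+\sqrt{\delta(B)}]=o(1)$.
\end{proof}

\appendix
\section{The Classical Sampler}

The same weights give a quick analysis of the Prange-type sampler in~\cite[Appendix~B]{ZSSJ26}, based
on the mixture representation given there; see also~\cite[Section~6.3.3]{ACF26}. The sampler draws $T$
as in Lemma~\ref{lem:rank}. If the rows in $T$ are independent, it outputs a uniform solution of the
clauses in $T$. Otherwise its output is arbitrary. Let $\nu$ be the output law.

Set $w_T=2^{-N}\prod_{i\in T}(1+f_i)$. Then $w=\EE_Tw_T$, and when the rows in $T$ are independent,
$w_T$ is exactly the uniform law on their solutions. So $w$ and $\nu$ both dominate the measure
$\EE_T[w_T\one\{\text{rows in }T\text{ independent}\}]$. In either case of Theorem~\ref{thm:usd}, this
measure has expected mass $1-o(1)$, while $w$ and $\nu$ have expected mass $1$. Hence
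$\EE\|w-\nu\|_1=o(1)$. Since $\|w-\mu\|_1=|Z-1|\le\|w-\nu\|_1$, we conclude that
$\EE\,\dTV(\nu,\mu)=o(1)$.

\begin{thebibliography}{CKKR24}

\bibitem[ACF+26]{ACF26}
B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, G.~Ozgul, R.~Shaydulin, S.~Sureshbabu, and
J.~Watkins. No exponential quantum advantage for decoded quantum interferometry with local quantum
decoders. arXiv:2611.12718, 2026.

\bibitem[Ala26]{Ala26}
A.~El Alaoui. Near-optimal shattering in the Ising pure $p$-spin and rarity of solutions returned by
stable algorithms. \emph{Stochastic Process. Appl.}, 192:104792, 2026. arXiv:2412.03511.

\bibitem[AMS22]{AMS22}
A.~El Alaoui, A.~Montanari, and M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure
via algorithmic stochastic localization. In \emph{FOCS}, pages 323--334, 2022.

\bibitem[AMS25]{AMS25}
A.~El Alaoui, A.~Montanari, and M.~Sellke. Shattering in pure spherical spin glasses.
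\emph{Comm. Math. Phys.}, 406(5), 2025. arXiv:2307.04659.

\bibitem[ART06]{ART06}
D.~Achlioptas and F.~Ricci-Tersenghi. On the solution-space geometry of random constraint
satisfaction problems. In \emph{STOC}, 2006.

\bibitem[Cal97]{Cal97}
N.~J. Calkin. Dependent sets of constant weight binary vectors.
\emph{Combin. Probab. Comput.}, 6(3):263--271, 1997.

\bibitem[CKKR24]{CKKR24}
A.~Coja-Oghlan, M.~Kang, L.~Krieg, and M.~Rolvien. The $k$-XORSAT threshold revisited.
\emph{Electron. J. Combin.}, P2.16, 2024.

\bibitem[CT23]{CT23}
A.~Chailloux and J.-P. Tillich. The quantum decoding problem. arXiv:2310.20651, 2023.

\bibitem[CT25]{CT25}
A.~Chailloux and J.-P. Tillich. Quantum advantage from soft decoders. In \emph{STOC}, 2025.

\bibitem[DM02]{DM02}
O.~Dubois and J.~Mandler. The 3-XORSAT threshold. In \emph{FOCS}, pages 769--778, 2002.

\bibitem[Gal65]{Gal65}
R.~G. Gallager. A simple derivation of the coding theorem and some applications.
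\emph{IEEE Trans. Inform. Theory}, 11(1):3--18, 1965.

\bibitem[GJK25]{GJK25}
D.~Gamarnik, A.~Jagannath, and E.~C. K{\i}z{\i}lda\u{g}. Shattering in the Ising $p$-spin glass model.
\emph{Probab. Theory Related Fields}, 193:89--141, 2025. arXiv:2307.07461.

\bibitem[JNZ26]{JNZ26}
S.~P. Jordan, Q.~T. Nguyen, and L.~Zhou. Regev's reduction reaches reconstruction.
arXiv:2611.10283, 2026.

\bibitem[JSW+25]{JSW25}
S.~P. Jordan, N.~Shutty, M.~Wootters, A.~Zalcman, A.~Schmidhuber, R.~King, S.~V. Isakov, T.~Khattar,
and R.~Babbush. Optimization by decoded quantum interferometry. \emph{Nature}, 646:831--836, 2025.

\bibitem[PS16]{PS16}
B.~Pittel and G.~B. Sorkin. The satisfiability threshold for $k$-XORSAT.
\emph{Combin. Probab. Comput.}, 25(2):236--268, 2016.

\bibitem[Reg09]{Reg09}
O.~Regev. On lattices, learning with errors, random linear codes, and cryptography.
\emph{J. ACM}, 56(6), 2009.

\bibitem[SMR+26]{SMR26}
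N.~Shutty, A.~Mandal, S.~Ragavan, Q.~Buzet, A.~Chailloux, N.~C. Rubin, A.~Khan, S.~Boulebnane,
R.~Shaydulin, J.~Azariah, and S.~P. Jordan. Optimization using locally-quantum decoders.
arXiv:2604.24633, 2026.

\bibitem[ZSSJ26]{ZSSJ26}
L.~Zhou, N.~Shutty, M.~Sellke, and S.~P. Jordan. Gibbs sampling in the shattered phase by decoded
quantum interferometry. arXiv:2609.40345, 2026.

\end{thebibliography}
\end{document}
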